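\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\numberwithin{algorithm}{section}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sk}{\mathcal{S}}
\newcommand{\rd}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hif}{\texttt{hif}}

\title{A bound on skeleton growth in the hierarchical interpolative factorization at small tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity estimates for computing and updating the hierarchical interpolative factorization rest on a conjecture that its skeletons grow logarithmically with the size of a box. We prove a polylogarithmic form of this conjecture in two dimensions, for small tolerances and in exact arithmetic. Suppose that a matrix and its inverse have far-field blocks of numerical rank $r$, and that the tolerance is polynomially small in the matrix size, the condition number and the accumulated growth factor of the elimination. Then the algorithm, run with strong rank-revealing QR factorizations and one tolerance on all levels, keeps $\bigO(r\ell^3)$ points per box at height $\ell$ in the tree. Conversely, small skeletons force small far-field ranks of both matrices. In three dimensions, with box and face stages only, the bound is $\bigO(r\ell^2 2^\ell)$. For coercive, well-conditioned integral equations with asymptotically smooth kernels and rough coefficients, a polylogarithmic number of digits meets all the hypotheses. The factorization then has quasi-linear cost, provided in three dimensions that the tree has no more leaves than points.
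\end{abstract}

\section{Introduction}
Many problems of potential theory and scattering lead to an integral equation
\begin{equation}\label{eq:ie}
a(x)u(x)+b(x)\int_\Omega \mathcal{K}(x,y)c(y)u(y)\,dy=f(x),\qquad x\in\Omega\subset\mathbb{R}^d,
\end{equation}
with $d=2$ or $3$. Discretization gives a dense $N\times N$ system $Gu=f$. Blocks of $G$ that couple well-separated groups of points have low numerical rank, and fast direct solvers use this to eliminate most points of each group. The points that remain form its \emph{skeleton}.

When the groups are the boxes of a tree and the points fill a volume, the skeletons line the boundaries of the boxes, and the cost is $\bigO(N^{3-3/d})$. The hierarchical interpolative factorization (\hif{}) of Ho and Ying \cite{hifie} adds a second compression on each level, which groups the surviving points by the interfaces between boxes. In experiments the skeletons then grow very slowly. Minden, Damle, Ho and Ying \cite{update} showed how to update this factorization after a local change of geometry or coefficients. The cost is polylogarithmic if the slow growth persists.

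\subsection{Problem statement}
Count levels upward from the leaves. Both \cite{hifie} and \cite{update} assume that a box on level $\ell$ has $\bigO(\ell)$ skeleton points, and both leave this as a conjecture. There are two obstacles to proving a bound of this kind.
\begin{itemize}
\item The blocks being compressed contain Schur complement updates. These depend on the interpolation matrices of all earlier levels, which come from ill-conditioned least squares problems on adaptively chosen points. A direct count lets their rank double on each level.
\item Every compression commits an error comparable to the tolerance. Later levels inherit these errors, possibly amplified, and compress with the same tolerance. A block can therefore be close to a matrix of low rank and still produce a large skeleton.
\end{itemize}
We want a bound for the skeletons that the algorithm itself selects, so both obstacles have to be addressed.

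\subsection{Background}
Skeletonization-based solvers go back to Martinsson and Rokhlin \cite{mr} and use the interpolative decomposition of \cite{id}; see also \cite{gym}. Besides \hif{} and its version for differential equations \cite{hifde,liying}, several methods aim at linear cost in higher dimensions by compressing Schur complement updates \cite{ifmm,spand,corona,strong}. Their complexity estimates also assume bounds on the ranks that arise. Later work on updating includes \cite{ryan,zhang}.

Rigorous rank bounds are known for \emph{exact} inverses, triangular factors and Schur complements of elliptic problems \cite{beb,bh,cdgs,fmp}. These do not apply to the matrices inside \hif{}, which involve adaptive changes of basis and repeated truncation. There are also provably fast solvers of a different kind, such as the incomplete Cholesky factorization of \cite{sso}, whose sparsity pattern is fixed in advance. We know of no earlier proof that \hif{} improves asymptotically on box compression alone for volume integral equations.

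\subsection{Contribution}
Suppose that $G$ and $G^{-1}$ have far-field rank at most $r$ at accuracy $\epsilon^4$, where $\epsilon$ is the tolerance. Theorem \ref{th:main} bounds the number of active points in a box on level $\ell$ by
\begin{equation}\label{eq:intro}
Cr(\ell+1)^3\quad(d=2),\qquad Cr(\ell+1)^2\,2^\ell\quad(d=3).
\end{equation}
It holds for every choice of skeletons that a strong rank-revealing QR factorization can make. The theorem requires $\epsilon\le(N\kappa g^L)^{-C}$, where $\kappa$ is the condition number, $L$ is the depth of the tree, and $g$ bounds the elimination factors of one stage. If $g$ is bounded, $\kappa$ is polynomial in $N$ and $L=\bigO(\log N)$, this reads $\epsilon\le N^{-C}$.

In the plane, \eqref{eq:intro} gives a cost linear in the number of leaves for given $r$, and it replaces the conjectural hypothesis in the updating theorem of \cite{update}. The assumption on $G^{-1}$ cannot be dropped, since small skeletons imply small far-field ranks (Proposition \ref{pr:converse}). Section \ref{sec:classes} verifies all the hypotheses for classes of coercive problems with rough coefficients.

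The proof has two parts. First, Schur complement updates never connect the interior of a box to its exterior. We deduce that the interpolation matrix of a box respects the grouping by interfaces, up to a rank that does not depend on earlier stages. This bounds the ranks at accuracy proportional to $\epsilon$. Second, an identity for double commutators turns a rank bound at accuracy $\epsilon$ into one at accuracy $\epsilon^2$, which is below the truncation threshold.

The result falls short of the literal conjecture in three respects. The planar bound is cubic in $\ell$ rather than linear. The tolerance must decrease with $N$. In three dimensions we omit the third stage of \cite{hifie}, which compresses around the edges of the boxes. It is omitted in \cite{liying} too, and it is not needed for quasi-linear cost.

\section{Preliminaries}
We identify the unknowns with $N$ points in $[0,2^L]^d$, where $L\ge1$. A \emph{box on level} $\ell$ is a dyadic cube of side $2^\ell$, and the boxes on level $0$ are the \emph{leaves}. This numbering is the reverse of that in \cite{update}. For a box $B$, the cube $3B$ has the same center and three times the side. Distances are measured in the maximum norm and matrices in the spectral norm. We write $A(\I,\I')$ for a submatrix and $[A,A']=AA'-A'A$. A region used as an index set stands for the points that it contains. Arithmetic is exact. Until Section \ref{sec:classes}, the letter $C$ denotes constants that depend only on $d$.

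\begin{definition}
A matrix $A$ has \emph{far-field rank} at most $r$ at accuracy $\delta$ if, for every box $B$, both $A(B,(3B)^c)$ and $A((3B)^c,B)$ are within $\delta$ of matrices of rank at most $r$.
\end{definition}

\subsection{Interpolative decomposition}
Let $A$ be a matrix on a set $\X$ of active points, and let $\I\subset\X$ be a \emph{cluster}. Split $\X\setminus\I$ into near points $\N$ and far points $\F$. The matrix to be compressed is
\begin{equation}\label{eq:K}
K=\begin{bmatrix}A(\N,\I)\\ A(\I,\N)^*\\ Z\end{bmatrix},
\end{equation}
where the \emph{proxy} $Z$ stands in for the far points. For a parameter $q\ge1$, we require that some $W$ satisfy
\begin{equation}\label{eq:proxy}
\left\|\begin{bmatrix}A(\F,\I)\\ A(\I,\F)^*\end{bmatrix}-WZ\right\|\le\epsilon,\qquad \|W\|\le q,\qquad\|Z\|\le q.
\end{equation}
It is permitted to take $\F$ and $Z$ empty.

An \emph{interpolative decomposition} (ID) splits $\I$ into a skeleton $\sk$ and a redundant set $\rd$. Write $K_\sk$ and $K_\rd$ for the corresponding columns of $K$. A pivoted QR factorization gives the least squares interpolation matrix $T=K_\sk^+K_\rd$. We require
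\begin{equation}\label{eq:id}
\|T\|\le q,\qquad \|K_\rd-K_\sk T\|\le q\epsilon,\qquad \|K_\sk v\|\ge(\epsilon/q)\|v\|\quad\text{for all }v.
\end{equation}
The strong rank-revealing QR factorization of Gu and Eisenstat \cite{ge} achieves \eqref{eq:id} with $q=2|\I|$, when $|\sk|$ is taken to be the number of singular values of $K$ above $\epsilon$. A relative tolerance $\epsilon\|K\|$ is covered by multiplying $q$ by $\max(\|K\|,\|K\|^{-1})$. By the last inequality in \eqref{eq:id},
\begin{equation}\label{eq:size}
|\sk|\le k\quad\text{if $K$ is at distance less than $\epsilon/q$ from a matrix of rank $k$.}
\end{equation}

\subsection{Group skeletonization}\label{sec:group}
Partition $\X$ into clusters and compute an ID for each. Let $R$ be the restriction from $\X$ to the union of the skeletons. Let $P$ and $Q$ be block diagonal, with blocks
\[
P_\I=\begin{bmatrix}I&T\end{bmatrix}=K_\sk^+K,\qquad Q_\I=\begin{bmatrix}I&-T\\0&I\end{bmatrix}.
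\]
Let $J$ be $A$ with its diagonal blocks set to zero. Skeletonization replaces $A$ by
\begin{equation}\label{eq:trunc}
A'=A-\Delta,\qquad \Delta=J-P^*RJR^*P .
\end{equation}
By \eqref{eq:proxy} and \eqref{eq:id}, each block column of $J-JR^*P$ and each block row of $J-P^*RJ$ has norm at most $4q^2\epsilon$. Since $\Delta=(J-JR^*P)+(J-P^*RJ)R^*P$,
\begin{equation}\label{eq:delta}
\|\Delta\|\le12\sqrt N q^3\epsilon .
\end{equation}

We have $PQ=R$, so in $Q^*A'Q$ the redundant points of a cluster interact only with that cluster. Their diagonal blocks are the \emph{pivots}. If these are invertible, block Gaussian elimination gives
\begin{equation}\label{eq:skel}
U^*A'V=\begin{bmatrix}\hat A&0\\0&D\end{bmatrix},\qquad PU=PV=R .
\end{equation}
Here $D$ collects the pivots. The matrices $U$ and $V$ are block diagonal, and each of their blocks is $Q_\I$ times a block unit lower triangular matrix of multipliers. The Schur complement $\hat A$ differs from $RAR^*$ only in its diagonal blocks. If $A'$ is invertible, inverting \eqref{eq:skel} gives
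\begin{equation}\label{eq:inv}
\hat A^{-1}=PA'^{-1}P^*,\qquad \hat APA'^{-1}=RU^*,\qquad A'^{-1}P^*\hat A=VR^* .
\end{equation}
Identities of this kind underlie the inversion formulas of \cite{gym,mr}.

\section{Factorization algorithm}\label{sec:alg}
A \emph{face on level} $\ell$ is a $(d-1)$-dimensional side of a box on that level. For $d=2$ these are the edges of \cite{update}. Let $\Omega_\varphi$ be the Voronoi cell of the center of the face $\varphi$ among all face centers of its level. Thus $x\in\Omega_\varphi$ exactly when $\varphi$ is the nearest face of the box containing $x$. We break all ties by translating the points by one small generic vector.

Each face $\varphi$ on a level $\ell\ge1$ is the union of $2^{d-1}$ faces on level $\ell-1$, its \emph{children}. We write $\psi\prec\varphi$ for these and set
\[
\Omega_\varphi^-=\bigcup_{\psi\prec\varphi}\Omega_\psi .
\]
The grid hyperplanes of level $\ell$ are among those of level $\ell-1$, so $\Omega_\varphi^-\subset\Omega_\varphi$. On any set of points, $\pi_\varphi$ and $\pi_\varphi^-$ denote the coordinate projections onto the points in $\Omega_\varphi$ and $\Omega_\varphi^-$.

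\begin{algorithm}
\small
\caption{Hierarchical interpolative factorization \cite{hifie}}\label{alg:hif}
\begin{algorithmic}
\State $G_0=G$
\For{$\ell=0,1,\dots,L-1$}
\State skeletonize $G_{2\ell}$, with the boxes on level $\ell$ as clusters, to get $G_{2\ell+1}$
\State skeletonize $G_{2\ell+1}$, with the cells $\Omega_\varphi$ on level $\ell$ as clusters, to get $G_{2\ell+2}$
\EndFor
\State factor $G_{2L}$ as a dense matrix
\end{algorithmic}
\end{algorithm}

We add the subscript $t$ to the objects of Section \ref{sec:group} at stage $t$. Thus $G_t$ acts on $\X_t$, its truncation is $G_t'=G_t-\Delta_t$, and the Schur complement is $G_{t+1}$. The output is $F=F_0$, where
\[
F_{2L}=G_{2L},\qquad F_t=U_t^{-*}\begin{bmatrix}F_{t+1}&0\\0&D_t\end{bmatrix}V_t^{-1}.
\]
We shall compare $G_t^{-1}$ with the matrix that would arise without truncation,
\[
M_t=\Phi_tG^{-1}\Phi_t^*,\qquad \Phi_t=P_{t-1}\cdots P_0 .
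\]

Three facts follow from the construction. For the second, note that a cluster on level $j$ has diameter at most $2^j$.
\begin{itemize}
\item[(F1)] $G_t(x,y)=G(x,y)$ unless $x$ and $y$ shared a cluster before stage $t$.
\item[(F2)] $\Phi_{2\ell+1}(x,y)=0$ unless $|x-y|<3\cdot2^\ell$.
\item[(F3)] $[\pi_\varphi,G_{2\ell+2}]=R_{2\ell+1}[\pi_\varphi,G_{2\ell+1}]R_{2\ell+1}^*$ for every face $\varphi$ on level $\ell$.
\end{itemize}

\section{Skeleton growth}\label{sec:growth}
Throughout this section we make the following assumptions, with $r\ge1$, $g\ge2$ and a sufficiently large constant $C_0=C_0(d)$.
\begin{itemize}
\item[(A1)] $G$ and $G^{-1}$ have far-field rank at most $r$ at accuracy $\epsilon^4$. Each leaf has at most $r$ points, and each proxy has at most $r$ rows.
\item[(A2)] $\|G\|\le1$ and $\|G^{-1}\|\le\kappa$. All IDs satisfy \eqref{eq:proxy} and \eqref{eq:id}.
\item[(A3)] The pivots are invertible, and $\|U_t^{\pm1}\|,\|V_t^{\pm1}\|\le g$ for all $t$.
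\item[(A4)] $\epsilon\le\gamma^{-C_0}$, where $\gamma=N\kappa q g^L$.
\end{itemize}
By \eqref{eq:skel}, also $\|P_t\|\le g$. To accommodate adaptive trees, we allow any cluster of at most $2r$ points to be skipped, which means taking $\sk=\I$ for it. Put
\[
w_\ell=\sum_{j=0}^\ell2^{(d-2)j},
\]
so that $w_\ell=\ell+1$ for $d=2$ and $w_\ell<2^{\ell+1}$ for $d=3$.

Call a matrix \emph{moderate} if its norm is at most $\gamma^C$. We write $\E(k,\eta)$ for any matrix within $\gamma^C\eta$ of a matrix of rank at most $Ck$. This form is preserved by a bounded number of sums and of products with moderate matrices. Moreover,
\begin{equation}\label{eq:square}
\E(k,\epsilon)\,Y\,\E(k,\epsilon)=\E(k,\epsilon^2)\qquad\text{for moderate }Y,
\end{equation}
because every term of the product has low rank except the one containing both small parts. The constants $C$ below are independent of the level and of $C_0$. The only step that combines an unbounded number of such terms is Lemma \ref{le:count}.

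\begin{lemma}\label{le:acc}
The matrices $G_t^{\pm1}$, $(G_t')^{\pm1}$, $\Phi_t$ and $M_t$ are moderate. Each of $G_t^{-1}-M_t$, $G-F$ and $G^{-1}-F^{-1}$ has norm at most $\gamma^C\epsilon$. This does not use \textup{(A1)}.
\end{lemma}
\begin{proof}
We show by induction that $\|G_t\|\le(2g^2)^t$ and $\|G_t^{-1}\|\le\kappa(2g^2)^t$. Note that $(2g^2)^{2L}\le\gamma^6$. By \eqref{eq:delta} and (A4), $\|\Delta_t\|\le1/(2\kappa\gamma^6)$. Passing from $G_t$ to $G_t'$ therefore at most doubles the two bounds. Passing to $G_{t+1}$ multiplies them by at most $g^2$, by \eqref{eq:skel} and \eqref{eq:inv}. Next,
\begin{align*}
G_{t+1}^{-1}-M_{t+1}&=P_t\bigl(G_t^{-1}-M_t+G_t'^{-1}\Delta_tG_t^{-1}\bigr)P_t^*,\\
\|G_t-F_t\|&\le\|\Delta_t\|+g^2\|G_{t+1}-F_{t+1}\|.
\end{align*}
Iterating these relations amplifies each error by at most $g^{4L}\le\gamma^4$. The bound on $G^{-1}-F^{-1}$ follows from the one on $G-F$ and (A4).
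\end{proof}

\subsection{Structure of a box stage}
Fix $\ell\ge1$ and consider the box stage $t=2\ell$. In this subsection we drop the subscript $t$ from $J$, $P$, $R$ and $\Delta$. The matrix $J$ holds the interactions between different boxes. Write $J=J^0+J^1$, where $J^0$ keeps the entries $(x,y)$ for which $x$ and $y$ lie in a common set $\Omega_\varphi^-$, with $\varphi$ on level $\ell$.

\begin{lemma}\label{le:geom}
For every box $B$ on level $\ell$, both $J^1(B,:)$ and $J^1(:,B)$ are $\E(rw_\ell,\epsilon^4)$.
\end{lemma}
\begin{proof}
Let $x$ and $y$ lie in different boxes on level $\ell$ and in no common $\Omega_\varphi^-$. Let $\Sigma$ be the set of points of $\mathbb{R}^d$ with at least two coordinates in $2^{\ell-1}\mathbb{Z}$. We claim that
\begin{equation}\label{eq:sep}
G_{2\ell}(x,y)=G(x,y)\qquad\text{and}\qquad|x-y|\ge\tfrac12\dist(x,\Sigma).
\end{equation}

An earlier cluster containing both points cannot be a box. It would be a cell $\Omega_\psi$ whose face $\psi$ lies in a face $\varphi$ on level $\ell$. The nesting of the cells then gives $\Omega_\psi\subset\Omega_\varphi^-$, which is excluded. So the first claim follows from (F1).

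For the second, $s=\dist(x,\Sigma)$ is the second smallest of the numbers $\dist(x_i,2^{\ell-1}\mathbb{Z})$. Suppose that $|x-y|<s/2$. A grid hyperplane of level $\ell$, normal to some axis $i$, separates $x$ from $y$, and both points are at distance less than $s/2$ from it. Hence every other coordinate of $x$ is at distance at least $s$ from $2^{\ell-1}\mathbb{Z}$. The corresponding coordinate of $y$ lies in the same interval of that grid, at distance more than $s/2$ from its ends. So $x$ and $y$ have the same nearest face on level $\ell-1$, and it lies in the separating hyperplane. This is again excluded, and \eqref{eq:sep} holds.

Split the active points of $B$ into at most $2d+1$ groups: those in $\Omega_\varphi^-$ for each face $\varphi$ of $B$, and the rest. For a group $\mathcal{Y}$, the rows $J^1(\mathcal{Y},:)$ consist of zero columns and a block $G(\mathcal{Y},\mathcal{Y}')$, all of whose pairs satisfy \eqref{eq:sep}.

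Partition $B$ into the maximal boxes $B'$ that are leaves or have $\dist(B',\Sigma)$ greater than four times their side. If $B'$ is a leaf, then $G(\mathcal{Y}\cap B',\mathcal{Y}')$ has at most $r$ rows. If $B'$ is not a leaf and meets $\mathcal{Y}$, then $\mathcal{Y}'$ avoids $3B'$ by \eqref{eq:sep}, so this block is within $\epsilon^4$ of rank $r$. By maximality, the boxes $B'$ on level $j$ lie within $C2^j$ of the $(d-2)$-dimensional set $\Sigma$. There are at most $C2^{(d-2)(\ell-j)}$ of them, hence at most $Cw_\ell$ in all. Adding the ranks and the errors proves the statement for rows. Columns are treated in the same way.
\end{proof}

The next lemma shows that interpolation in a box takes the children of $\varphi$ to $\varphi$, up to a rank that involves only $G$.

\begin{lemma}\label{le:box}
For every face $\varphi$ on level $\ell$, the matrices
\[
\pi_\varphi P-P\pi_\varphi^-,\qquad \pi_\varphi^-P-P\pi_\varphi^-,\qquad[\pi_\varphi^-,\Delta]
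\]
are $\E(rw_\ell,\epsilon^2)$.
\end{lemma}
\begin{proof}
Let $\pi$ be either $\pi_\varphi$ or $\pi_\varphi^-$. Only the two boxes adjacent to $\varphi$ contribute to $\pi P-P\pi_\varphi^-$, and a skipped box contributes rank at most $2r$. Consider a box that is not skipped, with cluster $\I$ and matrix $K$ as in \eqref{eq:K}.

Form $K^0$ in the same way as $K$, using $J^0$ in place of $G_{2\ell}$ and zero in place of $Z$. Both matrices are moderate, and $K-K^0=\E(rw_\ell,\epsilon^4)$ by Lemma \ref{le:geom}. Hence $H=K^*K$ and $H^0=(K^0)^*K^0$ also differ by $\E(rw_\ell,\epsilon^4)$.

Each row of $K^0$ is supported in a single set $\Omega^-_{\varphi'}$. So $H^0(x,y)=0$ unless $x$ and $y$ lie in a common $\Omega^-_{\varphi'}$. Since $\Omega^-_{\varphi'}\subset\Omega_{\varphi'}$ and the cells are disjoint,
\[
\pi H^0=H^0\pi=H^0\pi_\varphi^- .
\]
The normal equations for $P_\I=K_\sk^+K$ read $H(\sk,\sk)P_\I=RH$. Therefore
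\[
H(\sk,\sk)\,(\pi P_\I-P_\I\pi_\varphi^-)=R(H\pi-\pi H)R^*P_\I+R(\pi H-H\pi_\varphi^-).
\]
The right side vanishes when $H$ is replaced by $H^0$, so it is $\E(rw_\ell,\epsilon^4)$. By \eqref{eq:id}, $\|H(\sk,\sk)^{-1}\|\le(q/\epsilon)^2$. This proves the first two statements.

For the third, $\pi_\varphi^-$ commutes with $J^0$ and with $R$. By Lemma \ref{le:geom} and the second statement, it commutes with $J^1$, $P$ and $P^*$ up to $\E(rw_\ell,\epsilon^2)$. Now use \eqref{eq:trunc}.
\end{proof}

\subsection{Propagation through the tree}
Call two distinct faces on level $\ell$ \emph{near} if their distance is at most $10\cdot2^\ell$, and \emph{far} otherwise. Each face is near at most $C$ others. The following is the usual count of blocks in a hierarchical matrix \cite{hackbusch}, applied to pairs of faces.

\begin{lemma}\label{le:count}
Suppose that a matrix $X(\varphi,\varphi')$ is given for every pair of distinct faces on a common level $j\le\ell$. Suppose that $X(\varphi,\varphi')=\E(kw_j,\eta)$ if $j=0$ or the pair is far, and that otherwise
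\[
X(\varphi,\varphi')=Y\Bigl(\sum_{\psi\prec\varphi,\ \psi'\prec\varphi'}X(\psi,\psi')\Bigr)Y'+\E(kw_j,\eta)
\]
with $\|Y\|,\|Y'\|\le g^2$. Then $X(\varphi,\varphi')=\E(k(\ell+1)w_\ell,\eta)$ on level $\ell$.
\end{lemma}
\begin{proof}
Expand the recursion from a pair $(\varphi,\varphi')$ on level $\ell$, stopping at far pairs and on level $0$. A pair $(\psi,\psi')$ reached on a level $j<\ell$ has near parents, so $\dist(\psi,\psi')\le C2^j$.

Since $\varphi$ and $\varphi'$ are distinct faces of one grid, every $x\in\varphi$ satisfies $\dist(x,\varphi')\ge\dist(x,\partial\varphi)$, where $\partial\varphi$ is the relative boundary. So $\psi$ lies within $C2^j$ of $\partial\varphi$. This leaves at most $C2^{(d-2)(\ell-j)}$ choices of $\psi$, and at most $C$ choices of $\psi'$ for each.

Each pair reached contributes one term $\E(kw_j,\eta)$. As $2^{(d-2)(\ell-j)}w_j\le w_\ell$, the ranks add up to at most $Ck(\ell+1)w_\ell$. There are at most $Cw_\ell\le\gamma^C$ error terms, and each is amplified by at most $g^{4L}\le\gamma^4$.
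\end{proof}

\subsection{Ranks at first order}
We now bound the interaction of a face with everything else, at an accuracy comparable to the truncation errors.

\begin{lemma}\label{le:first}
For every face $\varphi$ on a level $\ell<L$,
\[
[\pi_\varphi,G_{2\ell+1}]=\E(r(\ell+1)w_\ell,\epsilon).
\]
\end{lemma}
\begin{proof}
Let $\pi_{\rm far}$ be the sum of $\pi_{\varphi'}$ over the faces far from $\varphi$. By (F2), the nonzero columns of $\pi_\varphi\Phi_{2\ell+1}$ lie within $3.5\cdot2^\ell$ of $\varphi$, and so in at most $C$ boxes on level $\ell$. They are at distance more than $3\cdot2^\ell$ from the nonzero columns of $\pi_{\rm far}\Phi_{2\ell+1}$. The assumption on $G^{-1}$ in (A1) therefore shows that $\pi_\varphi M_{2\ell+1}\pi_{\rm far}$ and $\pi_{\rm far}M_{2\ell+1}\pi_\varphi$ are $\E(r,\epsilon^4)$.

For distinct faces on any level $j$, put $X(\varphi,\varphi')=\pi_\varphi M_{2j+1}\pi_{\varphi'}$. We have just treated far pairs, and on level $0$ the rank is at most $2r$. For $j\ge1$, Lemma \ref{le:box} gives
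\[
X(\varphi,\varphi')=P_{2j}\,\pi_\varphi^-M_{2j}\pi_{\varphi'}^-\,P_{2j}^*+\E(rw_j,\epsilon^2).
\]
The matrix $P_{2j-1}$ is block diagonal over the cells on level $j-1$, so
\[
\pi_\varphi^-M_{2j}\pi_{\varphi'}^-=P_{2j-1}\Bigl(\sum_{\psi\prec\varphi,\ \psi'\prec\varphi'}X(\psi,\psi')\Bigr)P_{2j-1}^*.
\]
Thus Lemma \ref{le:count} applies with $k=r$. Summing over the faces near $\varphi$ and adding the far part, we get $[\pi_\varphi,M_{2\ell+1}]=\E(r(\ell+1)w_\ell,\epsilon^2)$.

By Lemma \ref{le:acc}, $[\pi_\varphi,G_{2\ell+1}^{-1}]=\E(r(\ell+1)w_\ell,\epsilon)$. It remains to use $[\pi,A]=-A[\pi,A^{-1}]A$. This identity expresses the classical fact that inversion preserves off-diagonal ranks \cite{fm}.
\end{proof}

\subsection{Ranks at second order}
Lemma \ref{le:first} does not bound the skeletons, because its error $\gamma^C\epsilon$ exceeds the threshold in \eqref{eq:size}. We use it to show that the truncation errors also have low rank, up to terms of order $\epsilon^2$.

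\begin{lemma}\label{le:second}
For distinct faces $\varphi,\varphi'$ on a level $\ell<L$,
\[
\pi_\varphi G_{2\ell+1}\pi_{\varphi'}=\E(r(\ell+1)^2w_\ell,\epsilon^2).
\]
\end{lemma}
\begin{proof}
For distinct faces on a level $j\le\ell$, put
\[
X(\varphi,\varphi')=[\pi_\varphi,[\pi_{\varphi'},G_{2j+1}]]=-\pi_\varphi G_{2j+1}\pi_{\varphi'}-\pi_{\varphi'}G_{2j+1}\pi_\varphi .
\]
It suffices to verify the hypotheses of Lemma \ref{le:count} with $k=r(\ell+1)$ and $\eta=\epsilon^2$. On level $0$ the rank is at most $4r$. For a far pair, the entries are those of $G$ by (F1), and (A1) applies.

Now fix a near pair on a level $j\ge1$. Write $A=G_{2j}$, $A'=G_{2j}'$ and $\hat A=G_{2j+1}$, and let $P,R,U,V,\Delta$ belong to stage $2j$. Let $\equiv$ denote equality up to $\E(kw_j,\epsilon^2)$.

Attach the projection $\pi_\varphi^-$ to the index set $\X_{2j}$, and $\pi_\varphi$ to $\X_{2j+1}$. For a matrix $Y$ whose rows and columns are each indexed by one of these sets, define
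\[
\partial Y=\pi_{\rm row}Y-Y\pi_{\rm column}.
\]
Define $\partial'$ in the same way from $\varphi'$. Both operations obey the Leibniz rule. By Lemma \ref{le:box},
\begin{equation}\label{eq:dP}
\partial P\equiv\partial'P\equiv0,\qquad \partial(P^*)\equiv\partial'(P^*)\equiv0,\qquad\partial'\Delta\equiv0 .
\end{equation}

Let $Y$ be $A'$ or $\hat A$. Then $\partial Y$ and $\partial'Y$ are $\E(kw_j,\epsilon)$. For $\hat A$ this is Lemma \ref{le:first}. For $A'$, apply that lemma and (F3) to the children of $\varphi$ and $\varphi'$, and use \eqref{eq:delta}. The Leibniz rule gives
\[
\partial\partial'(Y^{-1})=Y^{-1}\bigl((\partial Y)Y^{-1}(\partial'Y)+(\partial'Y)Y^{-1}(\partial Y)-\partial\partial'Y\bigr)Y^{-1}.
\]
The first two terms fall under \eqref{eq:square}, so
\begin{equation}\label{eq:ddinv}
\partial\partial'(Y^{-1})\equiv-Y^{-1}(\partial\partial'Y)Y^{-1}.
\end{equation}

From $\hat A^{-1}=PA'^{-1}P^*$ and \eqref{eq:dP} we get $\partial\partial'(\hat A^{-1})\equiv P\,\partial\partial'(A'^{-1})P^*$. Apply \eqref{eq:ddinv} to both sides, multiply by $\hat A$ on the left and right, and use \eqref{eq:inv}:
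\[
\partial\partial'\hat A\equiv\hat APA'^{-1}(\partial\partial'A')A'^{-1}P^*\hat A=RU^*(\partial\partial'A')VR^* .
\]
The left side is $X(\varphi,\varphi')$. By \eqref{eq:dP} and (F3),
\[
\partial\partial'A'\equiv\partial\partial'A=R_{2j-1}\Bigl(\sum_{\psi\prec\varphi,\ \psi'\prec\varphi'}X(\psi,\psi')\Bigr)R_{2j-1}^* .
\]
This is the required recursion, with multipliers of norm at most $g$.
\end{proof}

\begin{theorem}[Skeleton growth]\label{th:main}
Assume \textup{(A1)--(A4)}. Then every cluster on level $\ell$ of Algorithm \ref{alg:hif}, and for $\ell=L$ the final set $\X_{2L}$, has at most
\[
k_\ell=Cr(\ell+1)^2w_\ell
\]
points. This is $\bigO(r(\ell+1)^3)$ for $d=2$ and $\bigO(r(\ell+1)^22^\ell)$ for $d=3$.
\end{theorem}
\begin{proof}
Consider the matrix $K$ of a face $\varphi$ on level $\ell$. Its rows come from at most $C$ near faces, from far faces, and from the proxy. Lemma \ref{le:second} covers the first kind. The second kind forms far-field blocks of $G$ by (F1), so it is $\E(r,\epsilon^4)$. There are at most $r$ rows of the third kind. Hence $K=\E(r(\ell+1)^2w_\ell,\epsilon^2)$.

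For $C_0$ large enough, (A4) gives $\gamma^C\epsilon^2<\epsilon/q$. By \eqref{eq:size}, the skeleton of $\varphi$ has at most $Cr(\ell+1)^2w_\ell$ points. A cluster on level $\ell+1$, or the set $\X_{2L}$ when $\ell+1=L$, is contained in the union of at most $C$ such skeletons. Clusters on level $0$ have at most $2r$ points.
\end{proof}

\subsection{Complexity of factoring and updating}\label{sec:cost}
Suppose that the near points of a cluster on level $\ell$ lie within distance $C2^\ell$ of it. Then $K$ has $\bigO(k_\ell)$ rows and columns. As in \cite{hifie,update}, we count $\bigO(k_\ell^3)$ operations per cluster. The worst-case bound for the method of \cite{ge} adds a factor $\log k_\ell$.

\begin{corollary}\label{co:cost}
Under \textup{(A1)--(A4)} and with this operation count, Algorithm \ref{alg:hif} costs $\bigO(4^Lr^3)$ for $d=2$ and $\bigO(8^Lr^3L^7)$ for $d=3$. If $d=2$, and a second matrix satisfying the assumptions differs from $G$ only in the rows and columns of $m$ leaves, the updating method of \cite{update} costs $\bigO(mr^3L^{10})$.
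\end{corollary}
\begin{proof}
There are $\bigO(2^{d(L-\ell)})$ clusters on level $\ell$, and we sum $2^{d(L-\ell)}k_\ell^3$. It is shown in \cite[Section 4]{update} that updating reproduces the factorization of the new matrix and recomputes $\bigO(m)$ clusters per stage. Its cost is thus $\bigO(m\sum_\ell k_\ell^3)$.
\end{proof}

If the leaves hold on the order of $r$ points each, the planar factorization costs $\bigO(r^2N)$.

\subsection{A converse}
In the plane, the rank hypothesis of Theorem \ref{th:main} is also necessary, up to powers of $L$ and a change of accuracy.

\begin{proposition}\label{pr:converse}
Assume only \textup{(A2)--(A4)}, and suppose that every cluster has at most $k$ points. Then $G$ and $G^{-1}$ have far-field rank at most $24^dk$ at accuracy $\gamma^C\epsilon$.
\end{proposition}
\begin{proof}
By Lemma \ref{le:acc}, it suffices to bound the exact ranks of the far-field blocks of $F^{\pm1}$. A box $B$ on a level $\ell\le3$ has at most $8^dk$ points. For $\ell>3$, let $t=2(\ell-3)$ and write
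\[
F=\tilde U^{-*}\begin{bmatrix}F_t&0\\0&\tilde D\end{bmatrix}\tilde V^{-1},
\]
where $\tilde U$, $\tilde V$ and $\tilde D$ collect the first $t$ stages. The matrices $\tilde U^{\pm1}$ and $\tilde V^{\pm1}$ couple only points at distance less than $2^{\ell-2}$, and $\tilde D^{\pm1}$ only points within $2^{\ell-4}$. So $\tilde D$ contributes nothing to the blocks of $F^{\pm1}$ between $B$ and $(3B)^c$. These blocks therefore factor through $\X_t\cap3B$, which is a union of at most $24^d$ clusters.
\end{proof}

\section{Application to coercive problems}\label{sec:classes}
We now remove the assumptions on the growth factor and on the inverse for several classes of problems. We consider families of matrices with $N\to\infty$, and constants may depend on the family. Call a family \emph{compressible} if its far-field rank at accuracy $\delta$ is $\log^{\bigO(1)}(N/\delta)$ for all $0<\delta<1/2$. Leaves are assumed to hold $\log^{\bigO(1)}N$ points.

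\subsection{Growth factors}
Write $\re A=(A+A^*)/2$.

\begin{lemma}\label{le:growth}
Suppose that $\|G\|\le1$, that $\re G\succeq\kappa^{-1}I$, and that the IDs satisfy \eqref{eq:proxy} and \eqref{eq:id}. Put $\Lambda=\kappa(8q^2)^{2L}$. If $\epsilon\le(N\Lambda)^{-C}$, then \textup{(A3)} holds with $g=\Lambda^C$.
\end{lemma}
\begin{proof}
We show by induction that
\[
\re G_t^{-1}\succeq2^{-t}\kappa^{-1}I,\qquad\|G_t^{-1}\|\le\kappa(8q^2)^t .
\]
For $t=0$, use $\re G^{-1}=G^{-*}(\re G)G^{-1}$. Suppose that the bounds hold for some $t<2L$. By \eqref{eq:delta}, $G_t'^{-1}$ is within $1/(2\Lambda)$ of $G_t^{-1}$, so it satisfies both bounds with the loss of a factor of two. Hence $\|(G_t')^{\pm1}\|\le\Lambda$, and
\[
\re G_t'=G_t'^*(\re G_t'^{-1})G_t'\succeq\Lambda^{-3}I.
\]
A pivot has the form $Y^*G_t'Y$, where $Y$ consists of the redundant columns of a block of $Q_t$ and $Y^*Y\succeq I$. Its inverse therefore exists and has norm at most $\Lambda^3$. So $U_t^{\pm1}$ and $V_t^{\pm1}$ have norm at most $\Lambda^C$. Finally, $P_tP_t^*\succeq I$ and $\|P_t\|\le2q$, so \eqref{eq:inv} gives the bounds for $t+1$.
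\end{proof}

\begin{theorem}[Complexity for coercive problems]\label{th:coercive}
Let $d=2$ and $L=\bigO(\log N)$, or let $d=3$ and $8^L\le N$. Suppose that $\|G\|\le1$, that $\re G\succeq N^{-\bigO(1)}I$, and that $G$ and $G^{-1}$ are compressible. Given $2^{-N}\le\eta\le1/2$, run Algorithm \ref{alg:hif} with strong rank-revealing IDs and tolerance
\[
\epsilon=\eta\exp(-C\log^3N).
\]
Suppose that the near sets are as in Section \ref{sec:cost}, and that the proxies satisfy \eqref{eq:proxy} with $q=N^{\bigO(1)}$. Suppose also that their number of rows, and the cost of an entry of $G$ or of a proxy, are $\log^{\bigO(1)}(N/\epsilon)$.

Then the algorithm does not break down, it takes $N\log^{\bigO(1)}(N/\eta)$ operations, and $\|G-F\|$ and $\|G^{-1}-F^{-1}\|$ are at most $\eta$. For $d=2$, an update of $m$ leaves within such a family takes $m\log^{\bigO(1)}(N/\eta)$ operations.
\end{theorem}
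\begin{proof}
Here $\log\Lambda=\bigO(\log^2N)$, so Lemma \ref{le:growth} gives (A3) with $\log\gamma=\bigO(\log^3N)$. For large $C$, (A4) holds and the errors in Lemma \ref{le:acc} are at most $\eta$. Assumption (A1) holds with $r=\log^{\bigO(1)}(N/\eta)$. Apply Theorem \ref{th:main} and Corollary \ref{co:cost}, noting for $d=2$ that each stage has at most $N$ nonempty clusters.
\end{proof}

\subsection{Far-field rank of the inverse}
The following criterion uses nested layers around a box, as in the argument of Bebendorf and Hackbusch \cite{bh}. The preconditioner $Y$ appears only in the analysis.

\begin{proposition}\label{pr:inverse}
Let $G$ and $Y$ be compressible, and let $G$, $G^{-1}$ and $Y$ have norm $N^{\bigO(1)}$. Suppose that $\|(I-YG)^n\|\le N^{\bigO(1)}\theta^n$ for all $n$, with a fixed $\theta<1$. Then $G^{-1}$ is compressible.
\end{proposition}
\begin{proof}
We have
\[
G^{-1}=\sum_{j<n}(I-YG)^jY+(I-YG)^nG^{-1}.
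\]
For some $n=\bigO(\log(N/\delta))$, the last term has norm at most $\delta/2$. The sum is a combination of $n$ products $Y_1\cdots Y_p$ with coefficients of size at most $2^n$, where $p\le2n$ and each factor is $G$ or $Y$. Let $r$ bound the size of the leaves and the far-field ranks of $G$ and $Y$ at accuracy $\delta'=\delta N^{-Cn}$. Then $r=\log^{\bigO(1)}(N/\delta)$.

Let $B$ be a box of side $h$. If $h<4n$, it has at most $(4n)^dr$ points, and we are done. Otherwise choose a power of two $h'$ with $h/(4n)<h'\le h/(2n)$. Let $\pi_i$ project onto $B$ enlarged by $i$ layers of boxes of side $h'$. For $i\le2n$, this region lies in $3B$ and consists of at most $(12n)^d$ such boxes. Hence $\pi_{i-1}Y_i(I-\pi_i)$ is within $N\delta'$ of rank $(12n)^dr$. Now
\[
\pi_0Y_1\cdots Y_p(I-\pi_p)=\sum_{i=1}^p\pi_0Y_1\pi_1\cdots Y_{i-1}\bigl(\pi_{i-1}Y_i(I-\pi_i)\bigr)Y_{i+1}\cdots Y_p(I-\pi_p).
\]
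For large $C$, it follows that $G^{-1}(B,(3B)^c)$ is within $\delta$ of rank $2n^2(12n)^dr$. The other block is treated by taking adjoints of the products.
\end{proof}

\subsection{Example 1: integral equations}
Consider a Nystr\"om discretization of \eqref{eq:ie}. After scaling and absorbing the weights, $G(x,y)=b(x)\mathcal{K}(x,y)c(y)$ for $|x-y|\ge1$. Let $b$ and $c$ be arbitrary functions of size $N^{\bigO(1)}$. Let the kernel be asymptotically smooth, in the sense that
\[
|\partial_x^\alpha\mathcal{K}(x,y)|+|\partial_y^\alpha\mathcal{K}(x,y)|\le N^{\bigO(1)}\,\alpha!\,\bigl(C/|x-y|\bigr)^{|\alpha|}\qquad\text{for }|x-y|\ge1 .
\]
Tensor product Chebyshev interpolation on a box then converges exponentially against its far field \cite{hackbusch}. This shows that $G$ is compressible. It also supplies the proxies of Theorem \ref{th:coercive}, whose rows are polynomials multiplied by $c$ or $\bar b$.

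If $\|G\|\le1$ and $\|G^{-1}\|$ is bounded independently of $N$, as for a stable discretization of a second-kind equation, then Proposition \ref{pr:inverse} applies with $Y=G^*$. So (A1) holds with polylogarithmic $r$, however rough the coefficients are. If moreover $\re G\succeq N^{-\bigO(1)}I$, Theorem \ref{th:coercive} applies, with no assumption on the ranks or growth factors that the algorithm produces. For indefinite problems, such as the Lippmann--Schwinger equation at a general fixed frequency, Theorem \ref{th:main} applies in terms of the growth factor.

The condition number need not be bounded. Suppose that $G$ is Hermitian positive definite with condition number $N^{\bigO(1)}$, and that it is spectrally equivalent to the inverse of a compressible matrix. This is the setting of operator preconditioning for first-kind equations. Then a multiple of that matrix serves as $Y$.

\subsection{Example 2: finite elements}
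Let $G$ be the normalized stiffness matrix of a symmetric, uniformly elliptic Dirichlet problem with bounded measurable coefficients on a quasi-uniform mesh. Take leaves a few elements wide. The far-field blocks of $G$ vanish, so no proxy is needed, and $G\succeq N^{-\bigO(1)}I$. Faustmann, Melenk and Praetorius \cite{fmp} proved that blocks of $G^{-1}$ between well-separated boxes are within $\delta$ of rank $\bigO(\log^{d+1}(N/\delta))$. The far field of a box is covered by $\bigO(L)$ such blocks. Hence $G^{-1}$ is compressible, and Theorem \ref{th:coercive} applies to Algorithm \ref{alg:hif} run on $G$.

\section{Conclusions}
At small tolerances, the skeletons of planar \hif{} are controlled by the far-field ranks of $G$ and $G^{-1}$, and they control these ranks in turn. Neither the adaptive choice of skeletons nor the truncation errors cause polynomial growth. This justifies the quasi-linear factorization cost of \cite{hifie} and the polylogarithmic updating cost of \cite{update} in that regime. In three dimensions the same argument gives quasi-linear cost with box and face stages.

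We do not know whether the bound can be lowered to $\bigO(r\ell)$ in the plane, or whether it holds for a fixed tolerance as $N\to\infty$. The edge stage in three dimensions also remains open, and polylogarithmic updating of \hif{} there depends on it. Extending our argument would require an analogue of Lemma \ref{le:box} for the face stage. Our proof of that lemma uses the absence of Schur complement updates between the interior of a box and its exterior, and a face does not have this property.

\end{document}
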